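# A Müntz-Type Theorem on the Smooth Approximation Capabilities of Gaussian Fuzzy Systems with Prescribed Centers

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gaussian fuzzy systems approximate a function together with its derivatives when their centers and widths are adjustable. We ask what remains true when each input has one fixed width and a prescribed infinite set of centers, so that only rule weights and consequents are learned. We show that weighted average systems of this kind approximate all $C^1$ functions, with their first derivatives, if and only if the centers of each input have a finite accumulation point or have gaps $g_j$ with $\sum 1/g_j=\infty$. For increasing centers with nondecreasing gaps, the criterion for every order $r\ge2$ is $\sum 1/(g_j\log(e+g_j))=\infty$. Examples show that this second criterion fails for irregular gaps. When the relevant series converges, not even the identity can be approximated to the corresponding order. The same criteria hold for Müntz rational functions on compact subintervals of $(0,\infty)$.**

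***Index Terms*—Derivatives, fuzzy systems, Müntz rational functions, rule weights, universal approximation.**

## I. INTRODUCTION

Many uses of a fuzzy model, such as estimating elasticities or Lyapunov exponents, depend on its derivatives. Landajo, Río and Pérez [1] showed that additive Gaussian fuzzy systems approximate any smooth function and its derivatives uniformly on compact sets. Kreinovich, Nguyen and Yam [2] obtained a related result.

The systems of [1] have four kinds of parameters: centers, widths, rule weights and consequents. The first two define the linguistic terms, and a modeler may wish to fix them in advance. Rule weights can to some extent imitate the tuning of membership functions [3], [4]. It is therefore natural to ask which fixed vocabularies retain the smooth approximation property. The algebra argument of [1] does not apply, because multiplying Gaussians changes their centers and widths.

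For function values the answer is classical. With a common width, a weighted average of Gaussians is a quotient of two exponential sums, that is, a Müntz rational function of $e^x$. Somorjai [5] and Bak and Newman [6] proved that such quotients are uniformly dense for every infinite set of nonnegative exponents. Later work treats rates of approximation [7], duality [8], and products in place of quotients [9]. However, Somorjai's approximants are smoothed staircases, and their derivatives do not converge. We have found no earlier criterion for denseness with derivatives.

In this paper we show that derivatives do impose a condition on the vocabulary, and that it is not Müntz's condition. For first derivatives we characterize all admissible sets of centers. For higher derivatives we give a necessary condition and a sufficient condition, which coincide when the gaps are nondecreasing. For example, the centers $j^2$ serve for every order, the centers $j^2\log j$ only up to the first derivative, and the centers $j^3$ only for function values.

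The series $\sum 1/g_j$ is familiar from the work of Erdős and Macintyre [10] and Fenton [11] on the maximum term of gap series. Our negative results borrow the comparison technique of Wiman–Valiron theory [12] from that subject. Our description of the nondense case is modeled on the theorem of Clarkson and Erdős [13] for Müntz polynomials.

Section II fixes notation, and Section III states the results. Section IV applies them to the two examples of [1], and Section V concludes. All proofs are in the Appendix.

## II. BASIC NOTIONS

Let $U\subset\mathbb R^N$ be open and nonempty. As in [1], $E^r(U)$ is the space of $C^r$ functions on $U$, with uniform convergence on compact sets of all derivatives of order at most $r$.

For each input $i$, fix a width $\sigma_i>0$ and an infinite set $M_i\subset\mathbb R$, its *vocabulary*. Let $\mathcal A(M)$ be the class of systems

$$
A(X)=\frac{\sum_{j=1}^m\beta_ja_j\prod_{i=1}^N\exp\left(-\frac{(x_i-\mu_{ij})^2}{2\sigma_i^2}\right)}{\sum_{j=1}^m a_j\prod_{i=1}^N\exp\left(-\frac{(x_i-\mu_{ij})^2}{2\sigma_i^2}\right)},
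$$

where $m\ge1$, $\beta_j\in\mathbb R$, $a_j>0$ and $\mu_{ij}\in M_i$.

An *exponential sum over* a set $\Lambda$ is a finite real linear combination of the functions $e^{\lambda x}$, $\lambda\in\Lambda$. Put $\Lambda_i=M_i/\sigma_i^2$. After the factors $e^{-x_i^2/2\sigma_i^2}$ are cancelled, $A$ becomes a quotient $P/Q$ of exponential sums over $\Lambda_1\times\dots\times\Lambda_N$, and $Q$ has positive coefficients.

Conversely, let $P$ be any such sum, and let $Q\neq0$ have nonnegative coefficients. Then $P/Q$ lies in the closure of $\mathcal A(M)$ in every $E^r(U)$: give a small positive weight to each exponent of $P$ that is missing from $Q$.

If an infinite set $\Lambda\subset\mathbb R$ has no finite accumulation point, we list it increasingly as $(\lambda_j)$, where $j$ runs over all integers, the nonnegative integers, or the nonpositive integers. With $g_j=\lambda_{j+1}-\lambda_j$, define

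$$
S_1(\Lambda)=\sum_j\frac1{g_j},\qquad S_2(\Lambda)=\sum_j\frac1{g_j\log(e+g_j)}.
$$

If $\Lambda$ has a finite accumulation point, we set $S_1=S_2=\infty$. Convergence of these series is unaffected by rescaling, so it can be tested on $M_i$ or on $\Lambda_i$.

## III. MAIN RESULTS

### A. First Derivatives

**Theorem 1:** The class $\mathcal A(M)$ is dense in $E^1(U)$ if and only if $S_1(M_i)=\infty$ for every $i$.

*Proof:* See Appendix.

The intuition is as follows. Two rules whose exponents differ by $g$ exchange dominance over a distance of order $1/g$. Only within such transitions can the output have an appreciable slope, so the transitions must be able to cover the domain.

### B. Higher Derivatives

**Theorem 2:**

a) Suppose that every $M_i$ contains a strictly monotone sequence $(\mu_j)$ with
$$
\sum_{j\ge2}\frac{j}{(1+|\mu_j|)\log j}=\infty. \tag{1}
$$
Then $\mathcal A(M)$ is dense in $E^r(U)$ for every $r$.

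b) If $S_2(M_i)<\infty$ for some $i$, then $\mathcal A(M)$ is not dense in $E^r(U)$ for any $r\ge2$.

c) Suppose that every $M_i$ is an increasing sequence with eventually nondecreasing gaps, and let $r\ge2$. Then $\mathcal A(M)$ is dense in $E^r(U)$ if and only if $S_2(M_i)=\infty$ for every $i$. Equivalently, every $M_i$ satisfies (1).

*Proof:* See Appendix.

Thus, for regular vocabularies, the second derivative costs a logarithm and all further derivatives cost nothing more. Table I gives examples.

**TABLE I. Denseness for one input with centers $\mu_j$**

| $\mu_j$ | $E^0$ (known) | $E^1$ | $E^r$, $r\ge2$ |
|---|---|---|---|
| $j$ or $j^2$ | yes | yes | yes |
| $j^2\log j$ | yes | yes | no |
| $j^2\log^2j$, $j^3$ or $2^j$ | yes | no | no |

### C. The Nondense Case

When the series converges, few functions can be approximated, even if negative rule weights are allowed.

**Theorem 3:** Let $r\in\{1,2\}$ and $S_r(\Lambda)<\infty$. Let $P_m,Q_m$ be exponential sums over $\Lambda$, with $Q_m$ free of zeros on a compact interval $I$, and suppose that $P_m/Q_m\to F$ in $C^r(I)$. If $u<v$ are interior points of $I$ with $F'(u)F'(v)\ne0$, then $F$ is real analytic on $(u,v)$. On each compact subinterval of $(u,v)$, it is a quotient of two Dirichlet series with exponents in $\Lambda$, absolutely convergent in a vertical strip.

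Moreover, $F$ is not a nonconstant polynomial. If $I\subset(0,\infty)$, it is not of the form $cx^\alpha$ with $c\ne0$ and $\alpha>0$.

*Proof:* See Appendix.

The substitution $t=e^x$ turns these theorems into statements about Müntz rational functions.

**Corollary:** Let $\Lambda\subset\mathbb R$ be infinite and let $0<a<b$. Consider the quotients of elements of $\operatorname{span}\{t^\lambda:\lambda\in\Lambda\}$ whose denominators do not vanish on $[a,b]$.

1. They are dense in $C^1[a,b]$ if and only if $S_1(\Lambda)=\infty$.
2. If $\Lambda$ is an increasing sequence with eventually nondecreasing gaps and $r\ge2$, they are dense in $C^r[a,b]$ if and only if $S_2(\Lambda)=\infty$.

### D. Irregular Vocabularies

The hypothesis on the gaps in Theorem 2c) cannot be omitted. For general vocabularies, no single criterion covers all $r\ge2$.

**Theorem 4:** Let $N=1$, $\sigma_1=1$, $k\ge2$ and
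$$M_1=\{4^j+l:\ j\ge k,\ 0\le l<k\},$$
so that $S_2(M_1)=\infty$. Then $\mathcal A(M)$ is dense in $E^r(U)$ when $2r\le k$, but it is not dense in $E^k(U)$.

*Proof:* See Appendix.

*Remark 1:* With free centers, the denseness results of [1] hold for weighted sums as well as weighted averages. With prescribed centers the two structures differ. By Müntz's theorem, weighted sums with centers $j^2$ are not even dense in $E^0(\mathbb R)$, whereas weighted averages are dense in every $E^r(\mathbb R)$.

*Remark 2:* The results are qualitative. Distant centers act on the domain only through very unequal rule weights, and we make no claim about numerical conditioning.

## IV. SOME APPLICATIONS

*Example 1) Elasticities:* Consider the production function $f=2x_1^{0.3}x_2^{0.7}$ of [1], on a compact rectangle in the open positive quadrant. Since $f>0$, approximating $f$ and its elasticity $x_2D_2f/f$ uniformly is the same as approximating $f$ and $D_2f$ uniformly. By Theorem 1, this is possible when both vocabularies have $S_1=\infty$. By Theorem 3, it is impossible when $S_1(M_2)<\infty$, whatever the number of rules.

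With centers $j^2\log j$ for both inputs, output and both elasticities can be approximated. The curvature $D_2^2f$, which measures diminishing returns, cannot be approximated together with them.

*Example 2) The Logistic Map:* In [1], the Lyapunov exponent of $f(y)=4y(1-y)$ is estimated from the derivative of a fitted one-step predictor. With centers $j^3$, one-step predictions can be made uniformly as accurate as desired. By Theorem 3, however, the derivatives of such predictors cannot converge uniformly to $f'$ on any interval. With centers $j^2$, the predictors can be chosen so that all their derivatives converge.

## V. CONCLUDING REMARKS

Rule weights can replace the tuning of Gaussian membership functions for every infinite vocabulary as far as function values are concerned. For first derivatives they can do so exactly when the reciprocal gaps have an infinite sum. For regular vocabularies and higher derivatives, the exact condition is stronger by one logarithm.

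Two questions remain open. The first is an exact criterion for irregular vocabularies and a given $r\ge2$; by Theorem 4 it must depend on $r$. The second is the case of sets of centers in $\mathbb R^N$ that are not Cartesian products.

## APPENDIX

We first establish five auxiliary results in one variable. Proposition A and Lemma B construct approximants. Lemmas C and D and Proposition E give the obstruction.

**Proposition A:** For each $r\ge1$ there are constants $K$ and $C$ with the following property. Let $B_1,\dots,B_n$ be finite subsets of $\Lambda$, each lying to the left of the next, where $B_i$ has $k_i+1\ge2r$ elements. Suppose that
$$
D_i\ge\max(1,\operatorname{diam}B_i),\qquad R_i\ge\max(4rD_i,k_i),
$$
$$
\operatorname{dist}(B_i,B_{i+1})\ge K\max(R_i,R_{i+1}),\qquad \sum_i k_i/R_i\ge b-a>0.
$$
Then there is a nonzero exponential sum $Q$ over $\Lambda$, with nonnegative coefficients, such that for every $\omega\in[-1,1]$ some exponential sum $P$ over $\Lambda$ satisfies
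$$
\|P/Q-e^{\omega x}\|_{C^r[a,b]}\le C\eta,\qquad \eta=e^{|a|+|b|}\max_i\,(15D_i/R_i)^{k_i}R_i^{\,r-1}.
$$

*Proof:* Below, $C$ denotes constants depending only on $r$. Put $F(x)=e^{\omega x}$, $\delta_i=k_i/R_i\le1$, $x_0=a$, $x_i=x_{i-1}+\delta_i$ and $I_i=[x_{i-1},x_i]$. Discarding superfluous blocks, we assume that $x_{n-1}<b\le x_n$.

1) *The denominator.* By the pigeonhole principle, $B_i$ contains $2r$ consecutive elements of diameter at most $4rD_i/k_i\le1/\delta_i$. Let $\kappa_i$ be the first of them, and put $G_i=\kappa_{i+1}-\kappa_i$. Then $G_i\delta_i\ge K$ and $G_i\delta_{i+1}\ge K$. Choose positive multiples $q_i$ of $e^{\kappa_ix}$ with
$$q_{i+1}/q_i=e^{G_i(x-x_i)},$$
and let $Q=\sum q_i$.

Let $\mathcal U_i$ be the space of exponential sums over $B_i-\kappa_i$. Let $\mathcal V_i$ be the subspace given by the $2r$ selected elements. We shall take $P=\sum q_if_i$ with $f_i\in\mathcal U_i$. Define
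$$
\|v\|_i=\sup_{x\in\mathbb R}|v^{(r)}(x)|e^{-2R_i\operatorname{dist}(x,I_i)},\qquad
[v]_i=\max_{0\le s<r}\ \max_{x\in\{x_{i-1},x_i\}}\delta_i^{s-r}|v^{(s)}(x)|.
$$

2) *Local approximation.* Interpolate $z\mapsto e^{zt}$ by a polynomial at the nodes $B_i-\kappa_i$, and evaluate at $z=\omega$. This gives a function $p(t)\in\mathcal U_i$. One node is $0$, and the others lie within $2D_i$ of $\omega$. Apply the Lagrange remainder formula to $z^se^{zt}$, and then Cauchy's estimate on a circle of radius $R_i$. The result is
$$
|\partial_t^s(e^{\omega t}-p(t))|\le(2D_i)^{k_i}R_i^{-k_i-1}(2R_i)^se^{2R_i|t|}.
$$
Now $R_i\delta_i=k_i$, $1/\delta_i\le R_i$ and $2e^2<15$. Hence $f_i^0(x)=e^{\omega x_{i-1}}p(x-x_{i-1})$ satisfies
$$
\|f_i^0-F\|_i+[f_i^0-F]_i\le C\eta. \tag{2}
$$

3) *Corrections.* We claim that
$$
\|v\|_i\le C[v]_i\qquad(v\in\mathcal V_i), \tag{3}
$$
and that $[v]_i=0$ forces $v=0$. Rescale $I_i$ to $[0,1]$. Then $v$ solves $\prod_{l=1}^{2r}(d/dt-z_l)v=0$ with all $z_l\in[0,1]$.

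A nonzero solution has at most $2r-1$ real zeros, counted with multiplicity, even when some $z_l$ coincide. So the derivatives of order less than $r$ at $0$ and $1$ determine the initial data. By compactness, they do so boundedly, uniformly in $(z_l)$. Solutions with bounded initial data have $r$th derivative $O(e^{2|t|})$. Since $1/\delta_i\le R_i$, this proves (3).

4) *Matching.* Put $f_i=f_i^0+v_i$ with $v_i\in\mathcal V_i$, and let $y_i=f_i-F$. Define
$$
\phi_i=\sum_{l\le i}y_l\frac{q_l}{q_i}=y_i+\alpha_i,\qquad
\chi_i=\sum_{l\ge i}y_l\frac{q_l}{q_i}=y_i+\gamma_i.
$$
Thus $\alpha_1=\gamma_n=0$, $\alpha_{i+1}=e^{-G_i(x-x_i)}\phi_i$ and $\gamma_i=e^{G_i(x-x_i)}\chi_{i+1}$. We impose
$$
\phi_i^{(s)}(x_i)=\chi_i^{(s)}(x_{i-1})=0\qquad(0\le s<r,\ 1\le i\le n). \tag{4}
$$
This is a square linear system for the $v_i$.

Given a solution, let $Z$ be the largest of the numbers
$$
\sup_{t\ge0}|\phi_i^{(r)}(x_i+t)|e^{-2R_it},\qquad \sup_{t\ge0}|\chi_i^{(r)}(x_{i-1}-t)|e^{-2R_it}.
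$$
It is finite, because the exponents of $\phi_i$ are at most $D_i$ and those of $\chi_i$ are at least $-D_i$. Take $K\ge8$. By (4), Taylor's formula and Leibniz's rule, for $t\ge0$ and $s\le r$,
$$
|\alpha_{i+1}^{(s)}(x_i+t)|\le Zt^{r-s}(1+G_it)^se^{(2R_i-G_i)t}\le CZt^{r-s}e^{-G_it/2}. \tag{5}
$$
The same bound holds for $|\gamma_i^{(s)}(x_i-t)|$.

By (4), $y_i$ has the derivatives of $-\alpha_i$ at $x_i$, and those of $-\gamma_i$ at $x_{i-1}$, up to order $r-1$. So (5) gives $[y_i]_i\le CZe^{-K/2}$. Then (2) and (3) give
$$[v_i]_i+\|y_i\|_i\le C(\eta+Ze^{-K/2}).$$
Using (5) again, with $s=r$, we obtain $Z\le C(\eta+Ze^{-K/2})$.

Fix $K$ so large that the last term can be absorbed. Then $Z\le C\eta$ and $\|y_i\|_i\le C\eta$. The same argument with $F=0$ and $f_i^0=0$ shows that the homogeneous system has only the zero solution. Hence (4) is solvable.

5) *The error.* On $I_i$ we have $P/Q-F=Y/W$, where
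$$Y=\alpha_i+y_i+\gamma_i,\qquad W=Q/q_i\ge1.$$
Let $\tau$ be the distance from $x$ to the nearer endpoint of $I_i$. Since $Y=\alpha_i+\chi_i=\phi_i+\gamma_i$, its derivatives of order less than $r$ vanish at both endpoints. Also $|Y^{(r)}|\le C\eta$ on $I_i$. Therefore $|Y^{(s)}|\le C\eta\tau^{r-s}$ for $s\le r$.

For $l<i$,
$$q_l/q_i=c\,e^{-(\kappa_i-\kappa_l)(x-x_{i-1})},\qquad 0<c\le e^{-K(i-1-l)},$$
and a symmetric formula holds for $l>i$. Since $z^se^{-zt}\le s!\,t^{-s}$ for $z,t>0$, summation gives $|W^{(s)}|\le C\tau^{-s}$. Hence $|(1/W)^{(s)}|\le C\tau^{-s}$. Leibniz's rule now yields $|(Y/W)^{(s)}|\le C\eta\tau^{r-s}\le C\eta$. Q.E.D.

The next lemma supplies the separation required by Proposition A.

**Lemma B:** Let $J_1,J_2,\dots$ be successive adjacent intervals of lengths $D_i$, with $\inf D_i>0$. Suppose that $1\le k_i\le k_{i+1}\le k_i+1$ and $\sum k_i/D_i=\infty$. For every integer $p\ge1$ there is a subfamily on which the sum still diverges, and whose distinct members satisfy $\operatorname{dist}(J_i,J_l)\ge p\max(D_i,D_l)$.

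*Proof:* Call $i$ *good* if $D_l\ge D_i/2$ whenever $|l-i|\le2p$. From an index that is not good, move to an index within distance $2p$ whose length is less than half as large. After finitely many moves, say $s$, we reach a good index $i^*$. Then
$$|i-i^*|\le2ps,\qquad D_i\ge2^sD_{i^*},\qquad k_i\le(1+2ps)k_{i^*}.$$
Consequently
$$
\sum_i\frac{k_i}{D_i}\le\sum_{s\ge0}(1+4ps)(1+2ps)2^{-s}\sum_{i\text{ good}}\frac{k_i}{D_i}.
$$
So the sum diverges over the good indices in some residue class modulo $2p+1$. Between two such indices lie the $2p$ intervals next to either one, and this gives the separation. Q.E.D.

The following is a form of the standard comparison lemma of Wiman–Valiron theory [12].

**Lemma C:** Let $w\ge0$ be continuous and integrable on $\mathbb R$. Let $c_j\ge0$ be finitely many numbers, not all zero. For every $x$ outside a set of measure at most $\int w$, there is an index $\nu$ with $c_\nu>0$ such that, for all $j$,
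$$
c_je^{\lambda_jx}\le c_\nu e^{\lambda_\nu x}e^{-\Phi_\nu(\lambda_j)},\qquad
\Phi_\nu(\lambda)=\int_{\lambda_\nu}^{\lambda}(\lambda-t)w(t)\,dt\ge0. \tag{6}
$$

*Proof:* Take $\varphi$ with $\varphi''=w$. For real $y$, let $\nu(y)$ maximize $\log c_j+\varphi(\lambda_j)+\lambda_jy$. Then (6) holds at $x=y+\varphi'(\lambda_{\nu(y)})$. As $\nu(y)$ is nondecreasing, the map $y\mapsto x$ has slope one apart from upward jumps. These have total size at most $\int w$. Q.E.D.

Now let $f_m=P_m/Q_m$ be quotients of exponential sums over $\Lambda$, with $Q_m$ free of zeros on a compact interval $I$. Suppressing $m$, write
$$P_m=\sum b_je^{\lambda_jx},\qquad Q_m=\sum a_je^{\lambda_jx},\qquad c_j=\max(|a_j|,|b_j|).$$
Call an interior point $u$ of $I$ *tame* if for every $\varepsilon>0$ there are $J'$ and $C$ such that, for all large $m$, some $x_m$ within $\varepsilon$ of $u$ satisfies
$$
\max_jc_je^{\lambda_jx_m}\le C\max_{|j|\le J'}c_j .
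$$

**Lemma D:** Suppose that $\sum e^{-\varepsilon|\lambda_j|}<\infty$ for all $\varepsilon>0$, that $f_m\to F$ uniformly on $I$, and that $u<v$ are tame. Then $F$ has on $(u,v)$ the analyticity and the representation stated in Theorem 3. Moreover, it is neither a nonconstant polynomial nor, if $I\subset(0,\infty)$, a power $cx^\alpha$ with $c\ne0$, $\alpha>0$.

*Proof:* Fix a small $\varepsilon$, and take one $J'$ that serves both points. Normalize so that $\max_{|j|\le J'}c_j=1$. In the strip $u+2\varepsilon<\operatorname{Re}z<v-2\varepsilon$ we then have $c_j|e^{\lambda_jz}|\le Ce^{-\varepsilon|\lambda_j|}$.

Along a subsequence all coefficients converge. So $P_m$ and $Q_m$ converge in the strip to absolutely convergent Dirichlet series $P$ and $Q$, whose coefficients are not all zero. These coefficients are recovered from mean values; for $Q$,
$$
a_je^{\lambda_jx}=\lim_{T\to\infty}\frac1T\int_0^TQ(x+\mathrm iy)e^{-\mathrm i\lambda_jy}\,dy. \tag{7}
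$$
Hence $P$ and $Q$ are not both identically zero. Since $P=FQ$ on the real segment, $Q\not\equiv0$. Thus the continuous function $F$ agrees with a meromorphic function, and is analytic.

If $F$ were a nonconstant polynomial or a power as above, then $P=FQ$ would hold throughout the strip. As $y\to\infty$ we would have $|F(x+\mathrm iy)|\to\infty$, while $P$ stays bounded. So $Q(x+\mathrm iy)\to0$, and (7) would give $Q\equiv0$. Q.E.D.

**Proposition E:** Let $r\in\{1,2\}$, $S_r(\Lambda)<\infty$, and $f_m\to F$ in $C^r(I)$. Then every interior point $u$ with $F'(u)\ne0$ is tame.

*Proof:* Take $\varepsilon$ so small that $[u-2\varepsilon,u+2\varepsilon]\subset I$ and that, for large $m$, the $|f_m'|$ have a common positive lower bound on this interval. The $f_m$ and $f_m'$ are uniformly bounded. Let $\Omega$ be the supremum of the moduli of continuity of the $f_m'$. It is subadditive, $\Omega(t)\to0$ as $t\to0$, and $\Omega(t)=O(t)$ if $r=2$.

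Put $\ell(g)=1$ if $r=1$, and $\ell(g)=\log(e+g)$ if $r=2$. Let $\rho_j=g_j\ell(g_j)$. Then $\sum1/\rho_j<\infty$, and in particular $g_j\to\infty$. In steps 1) to 4), $c$ and $C$ denote positive absolute constants.

1) *Choice of a point.* Let $\psi(s)=\min(s^2,s^{1/4})$. By dominated convergence, there is an absolute constant $B_0$ with
$$
\int_0^\infty\log\coth\big(B_0\psi(s)/8\big)\,ds\le\tfrac16. \tag{8}
$$
With an absolute constant $A_0$, to be fixed in step 3), define
$$
w(t)=A_0\sum_{|j|\ge J}\rho_j^{-1/2}\big(\rho_j+|t-\lambda_j|\big)^{-3/2}.
$$
Choose $J\ge1$ so that $\int w=4A_0\sum_{|j|\ge J}1/\rho_j<\varepsilon$. Lemma C gives a point $x$ within $\varepsilon$ of $u$ and an index $\nu$ satisfying (6). It suffices to bound $|\nu|$ independently of $m$.

Suppose that $|\nu|\ge4J$, and drop the index $m$. Translate the variable and divide $P$ and $Q$ by a common exponential, so that $x=0$, $\lambda_\nu=0$ and $c_\nu=1$. List the other elements of $\Lambda$ as $s_nd_n$, where $s_n=\pm1$ and $0<d_1\le d_2\le\cdots$. Put $d=d_1$ and $L=\ell(d)\ge1$. Note that $d\to\infty$ as $|\nu|\to\infty$.

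2) *A lower bound for $w$.* We claim that, for an absolute $c_0>0$,
$$
d_n^2\,w(t)\ge c_0A_0\,n\,\psi(n/L)\qquad(|t|\le d_n). \tag{9}
$$
The point $0$ and its $n$ nearest neighbors span $n$ consecutive gaps inside $[-d_n,d_n]$. Since $|\nu|\ge4J$, at least half of these gaps have $|j|\ge J$. At most $n/4$ of them are longer than $8d_n/n$. So at least $n/4$ of them contribute to $w$ and have $\rho_j\le8d_n/s$, where $s=n/\ell(8d_n/n)$. Hence
$$
d_n^2\,w(t)\ge A_0\frac n4\Big(\frac8s\Big)^{-1/2}\Big(\frac8s+2\Big)^{-3/2}\ge cA_0\,n\min(s^2,s^{1/2}).
$$
For $r=1$ we have $s=n$ and $L=1$, so (9) follows. For $r=2$ there are two cases.

- If $d_n\le e^{\sqrt n}dL$, then $\ell(8d_n/n)\le C(L+\sqrt n)$. Hence $s\ge c\min(n/L,\sqrt{n/L})$, and (9) follows.
- If $d_n>e^{\sqrt n}dL$, the gap of length $d$ next to $0$ alone gives $d_n^2w(t)\ge cA_0(d_n/dL)^{1/2}\ge cA_0n^{5/4}$. This also implies (9).

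3) *Step sizes.* Put
$$\theta_n=B_0\psi(n/L),\qquad h_n=\theta_n/d_n,\qquad A_0=64B_0/c_0.$$
Given $t>0$, consider the indices $n$ with $2t\le d_n\le4t$. If there are any, let $n'$ be the largest. Since $\theta_n$ increases, (9) gives
$$
\sum_{n:\ d_n/4\le t\le d_n/2}\frac{4h_n}{d_n}\le\frac{16\,n'\theta_{n'}}{d_{n'}^2}\le\frac{w(\pm t)}4 .
$$
Integrating over $t>0$ against $1$ and against $(|\lambda|-t)_+$, we obtain
$$
8\sum_nh_n<\varepsilon,\qquad \Phi_\nu(\lambda)\ge4\sum_nh_n\big(|\lambda|-d_n/2\big)_+ . \tag{10}
$$
Also, by (8) and monotonicity,
$$
\Pi:=\prod_n\coth(\theta_n/8)\le e^{L/6}. \tag{11}
$$

4) *Removing the other exponents.* Define commuting operators
$$
\Delta_nv(t)=\frac{v(t)-e^{-\theta_n}v(t+s_nh_n)}{1-e^{-\theta_n}} .
$$
The operator $\Delta_n^2$ annihilates $e^{s_nd_nt}$ and $te^{s_nd_nt}$. Moreover, $\Delta_n1=1$ and $\Delta_nt=t-s_nh_n/(e^{\theta_n}-1)$.

Let $Y(t)=P(t)-(f(0)+f'(0)t)Q(t)$. Choose $n_0$ so that all nonzero exponents of $P$ and $Q$ are among the first $n_0$ listed. Then
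$$
H(t):=\Big(\prod_{n\le n_0}\Delta_n^2\Big)Y(t)=b_\nu-a_\nu f(0)-a_\nu f'(0)(t+\tau). \tag{12}
$$
Since $\theta/(e^\theta-1)\le e^{-\theta/2}$, the constant $\tau$ satisfies $|\tau|\le2\Pi/d$.

On the other hand, expanding the product gives
$$
|H(t)|\le\prod_{n\le n_0}(1-e^{-\theta_n})^{-2}\sum_Se^{-\Theta_S}|Y(t+t_S)|. \tag{13}
$$
Here $S$ runs over all selections from the list $1,1,2,2,\dots,n_0,n_0$, and
$$\Theta_S=\sum_{n\in S}\theta_n,\qquad t_S=\sum_{n\in S}s_nh_n.$$

Take $t\in\{0,h_1\}$, and write $z=t+t_S$ and $y=\theta_1+\Theta_S$. Then $|z|\le y/d$. By (10) we also have $|z|\le3\sum h_n<\varepsilon$, so $z$ lies in the translated interval $I$.

For all $l$ and $n$ we have $d_lh_n\le\theta_n/2+h_n(d_l-d_n/2)_+$. Each step $h_n$ occurs at most three times in $z$. So (10) gives, for $\lambda=s_ld_l$,
$$
\lambda z-\Phi_\nu(\lambda)\le\frac y2-\sum_nh_n(d_l-d_n/2)_+\le\frac y2-\frac{\theta_l}2 .
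$$
By (6), it follows that $|Q(z)|\le e^{y/2}\big(1+\sum_le^{-\theta_l/2}\big)\le e^{y/2}\Pi$. Therefore
$$
|Y(z)|\le|z|\,\Omega(|z|)\,|Q(z)|\le\frac{\Omega(1/d)}d\,y(1+y)e^{y/2}\,\Pi\le C\frac{\Omega(1/d)}d\,e^{3y/4}\,\Pi .
$$
We insert this in (13), using
$$\sum_Se^{-\Theta_S/4}=\prod_{n\le n_0}(1+e^{-\theta_n/4})^2,\qquad\theta_1\le B_0.$$
Together with (11), this yields
$$
|H(0)|+|H(h_1)|\le C\frac{\Omega(1/d)}d\,\Pi^3\le C\frac{\Omega(1/d)}d\,e^{L/2}. \tag{14}
$$

5) *Conclusion.* We have $h_1=B_0/(L^2d)$. So (12) and (14) give
$$
|a_\nu f'(0)|=\frac{|H(h_1)-H(0)|}{h_1}\le CL^2e^{L/2}\,\Omega(1/d).
$$
The right side tends to zero as $d\to\infty$. Indeed, it is $O(\Omega(1/d))$ if $r=1$, and $O(d^{-1/2}\log^2d)$ if $r=2$.

Hence $a_\nu\to0$ as $|\nu|\to\infty$, uniformly in $m$. Since $\tau$ and $H(0)$ also tend to zero, (12) gives $b_\nu\to0$. This contradicts $\max(|a_\nu|,|b_\nu|)=1$ once $|\nu|$ exceeds a bound independent of $m$. Q.E.D.

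**Proof of Theorem 1:**

1) *Reduction to one input.* Say that $\Lambda$ is *$r$-admissible* if the following holds for every compact interval and every tolerance. There is a single $Q\neq0$, with nonnegative coefficients, such that each $e^{\omega x}$ with $|\omega|\le1$ is within that tolerance in $C^r$ of some $P/Q$. Here $P$ and $Q$ are exponential sums over $\Lambda$. This property is unchanged when $\Lambda$ is replaced by $-\Lambda$.

Suppose that every $\Lambda_i$ is $r$-admissible. Taking products of univariate approximants, we approximate all $e^{\omega\cdot X}$ with $\omega\in[-1,1]^N$, using one common denominator. So we also approximate their linear combinations. Limits of divided differences in $\omega$ then give all polynomials, which are dense in $E^r(U)$. Thus $\mathcal A(M)$ is dense in $E^r(U)$.

2) *Two simple cases, for any $r$.* If $\Lambda$ has a finite accumulation point $\lambda^*$, limits of divided differences give all the functions $x^se^{\lambda^*x}$. The exponential sums over $\Lambda$ are then dense in $E^r(\mathbb R)$, and a single exponential serves as $Q$.

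Next, suppose that $\Lambda$ contains a sequence $\lambda_j\uparrow\infty$ with
$$
\liminf_{j\to\infty}\,(\lambda_{j+2r-1}-\lambda_j)<\infty. \tag{15}
$$
Apply Proposition A to widely separated blocks of $2r$ elements, with a fixed $D_i=D$ and a large $R_i=R$. Enough blocks are available to cover any interval, and the error is $O(R^{-r})$. So $\Lambda$ is $r$-admissible in both cases.

3) *Sufficiency.* Let $S_1(\Lambda)=\infty$. By step 2) and reflection, we may assume that $\sum_{j\ge0}1/g_j=\infty$ and $g_j\to\infty$. Fix $0<\varepsilon\le1/4$. Apply Lemma B to the intervals $[\lambda_j,\lambda_{j+1}]$, with $k_j=1$ and $p\ge K/\varepsilon$.

Use the selected pairs with $g_j\ge1$ as blocks in Proposition A, with $D_j=g_j$ and $R_j=g_j/\varepsilon$. Since $\sum\varepsilon/g_j$ diverges over these pairs, finitely many of them suffice. The error is at most $15Ce^{|a|+|b|}\varepsilon$. Hence $\Lambda$ is $1$-admissible.

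4) *Necessity.* Let $S_1(M_i)<\infty$. On a segment in $U$ parallel to the $i$th axis, each member of $\mathcal A(M)$ is a quotient of exponential sums over $\Lambda_i$. By Proposition E and Lemma D, such quotients cannot converge to $x_i$ in $C^1$. Q.E.D.

**Proof of Theorem 2:**

a) Fix $r\ge2$. By steps 1) and 2) of the previous proof, it suffices to prove $r$-admissibility for a sequence $0<\lambda_j\uparrow\infty$ that satisfies (1) but not (15). Define
$$k_i=\lceil\log(i+1)\rceil,\qquad j_1=1,\qquad j_{i+1}=j_i+k_i.$$
Let $B_i=\{\lambda_j:j_i\le j\le j_{i+1}\}$ and $D_i=\operatorname{diam}B_i$. Since (15) fails, $D_i/k_i\to\infty$.

Put $n_m=j_{2^{m+1}}$, which is of order $m2^m$. By the Cauchy–Schwarz inequality, for large $m$,
$$
\sum_{2^m\le i<2^{m+1}}\frac{k_i}{D_i}\ge\frac{c\,m4^m}{\lambda_{n_m}}\ge c'\sum_{n_m\le j<n_{m+1}}\frac j{\lambda_j\log j}.
$$
Hence $\sum k_i/D_i=\infty$.

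Let $\varepsilon=e^{-2r}/30$, and apply Lemma B with $p\ge K/\varepsilon$. Discard the selected blocks with $D_i>(i+1)^2$; they contribute only a convergent sum. For the remaining blocks, $D_i\le e^{2k_i}$. With $R_i=D_i/\varepsilon$, this gives
$$
(15D_i/R_i)^{k_i}R_i^{\,r-1}\le\varepsilon^{1-r}2^{-k_i}\to0 .
$$
Every sufficiently late tail of this family contains a finite subfamily satisfying the hypotheses of Proposition A. So the sequence is $r$-admissible.

b) Repeat step 4) of the previous proof, using Proposition E with $r=2$.

c) By a) and b), it is enough to show that $S_2=\infty$ implies (1) when the gaps are eventually nondecreasing. In that case $1+|\mu_j|\le Cjg_j$ for large $j$. So it suffices to prove that $\sum1/(g_j\log j)=\infty$.

If $g_j\ge\sqrt j$ for all large $j$, then $\log j\le2\log(e+g_j)$, and the claim follows from $S_2=\infty$. Otherwise $g_j<\sqrt j$ for infinitely many $j$. For these $j$, monotonicity shows that the $j$th partial sum is at least $c\sqrt j/\log j$, which is unbounded. Q.E.D.

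**Proof of Theorem 3:** Since $g_j\to\infty$, the summability hypothesis of Lemma D holds. By Proposition E, $u$ and $v$ are tame, so Lemma D applies. A nonconstant polynomial, or a power as in the statement, has two interior points with nonzero derivative. It is therefore excluded by the same lemma. Q.E.D.

**Proof of Theorem 4:** If $2r\le k$, then (15) holds, and denseness follows.

For the negative part, we may assume that $0\in U$, since the class is invariant under translations. Suppose that $f_m\in\mathcal A(M)$ converge to $x^k$ in $C^k$ near $0$. Let $\mathcal E$ be the span of $1,e^x,\dots,e^{(k-1)x}$. It is the kernel of $\mathcal D=\prod_{l=0}^{k-1}(d/dx-l)$.

If $q\in\mathcal E$ is nonzero and has nonnegative coefficients, then $|q^{(s)}|\le k^sq$. Hence
$$|\mathcal D(fq)/q-f^{(k)}|\le C_k\max_{s<k}|f^{(s)}|.$$
So on a small interval $I$ around $0$, and for all large $m$,
$$
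|\mathcal D(f_mq)|\ge q \tag{16}
$$
for every $q\in\mathcal E$ with nonnegative coefficients.

Write $P_m=\sum p_je^{4^jx}$ and $Q_m=\sum q_je^{4^jx}$, with $p_j,q_j\in\mathcal E$. Let $\tilde c_j$ be the largest modulus of a coefficient of $p_j$ or $q_j$. Apply Lemma C to the $\tilde c_j$ and the exponents $4^j$, with
$$w(t)=\tfrac\varepsilon4(1+|t|)^{-3/2}.$$
This gives a point $x\in I$, within $\varepsilon$ of any given interior point, and an index $\nu$. Normalize so that $\tilde c_\nu=1$.

Each of the intervals $[\frac58 4^\nu,4^\nu]$ and $[4^\nu,2\cdot4^\nu]$ has $w$-mass at least $c2^{-\nu}$, where $c>0$ depends on $\varepsilon$. Hence
$$\Phi_\nu(4^j)\ge\tfrac c2\,2^{-\nu}|4^j-4^\nu|.$$
From $P_m=f_mQ_m$ we have, as functions of $t$,
$$
p_\nu-f_mq_\nu=-\sum_{j\ne\nu}(p_j-f_mq_j)\,e^{(4^j-4^\nu)t}.
$$
By (6), this function and its first $k$ derivatives are $O(e^{-c'2^\nu})$ at $x$, uniformly in $m$.

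Since $\mathcal Dp_\nu=0$, (16) gives $q_\nu(x)\to0$ as $\nu\to\infty$. The coefficients of $q_\nu$ are nonnegative, so they tend to zero. Then $p_\nu$ and its first $k-1$ derivatives tend to zero at $x$, and so do its coefficients. This contradicts $\tilde c_\nu=1$ for large $\nu$.

Thus $\nu$ is bounded, and every interior point of $I$ is tame. By Lemma D, the limit cannot be $x^k$. Q.E.D.
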